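# Sharp error exponents for the forward–backward–forward algorithm in fixed and variable metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly random errors in the second forward step of the forward–backward–forward algorithm may decay if, with probability one, convergence is to hold for all solvable monotone inclusions at once. The errors are independent, centered, confined to a finite-dimensional subspace, and of norm at most $(n+1)^{-\rho}$. With a constant metric and step size, weak convergence holds for $\rho>7/12$ and, in infinite dimension, can fail for every $\rho<7/12$. When the product of the step size and the metric is of bounded variation, it holds for $\rho>5/8$ and can fail for every $\rho<5/8$, already in $\mathbb R^3$. In the counterexamples, the problem or the metric depends on the realization of the errors.

## 1 Introduction

Let $A$ be a maximally monotone operator and let $B$ be a monotone Lipschitzian operator on a real Hilbert space $\mathcal H$. A zero of $A+B$ can be computed by the forward–backward–forward algorithm of Tseng [13]. Error terms were incorporated in [6], and Vũ [14], building on [7], let the metric change from one iteration to the next. The resulting scheme is

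$$
(\forall n\in\mathbb N)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nU_n(Bx_n+a_n)\\
p_n=J_{\gamma_nU_nA}\,y_n+b_n\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n)\\
x_{n+1}=x_n-y_n+q_n.
\end{array}\right.
\tag{1.1}
$$

By [14, Theorem 3.1], whose hypotheses are recalled in Section 2, $(x_n)$ converges weakly to a zero when the errors are absolutely summable. This condition involves the errors alone: once it holds, convergence follows for every problem and every admissible choice of parameters. We ask how far it can be relaxed while keeping this feature. The test case is $c_n=\pm(n+1)^{-\rho}h$, where $h$ is a fixed unit vector and the signs are independent and uniform.

For such errors, [14] and its stochastic version [15] require $\rho>1$. If the problem and the parameters are fixed before the signs are drawn, martingale arguments reach $\rho>1/2$; see [3] for variational inequalities. The exceptional null set then depends on the problem, so no single error sequence is shown to work for all problems. For stationary linear iterations, uniformity costs only a logarithm. Indeed, von Neumann's inequality and the Salem–Zygmund bound [11] give $\|\sum_{n<N}\pm T^n\|=O(\sqrt{N\log N})$ simultaneously for all linear contractions $T$; see [4] for results of this type.

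In this paper we show that for nonlinear monotone operators uniformity costs a power, and that the power depends on whether the metric varies. For the test errors above and $a_n=b_n=0$, the following holds almost surely.

| Sequence $(\gamma_nU_n)$ | Convergence for all data | Unbounded iterates for some data |
|---|---|---|
| constant | $\rho>7/12$ | $\rho<7/12$, if $\dim\mathcal H=\infty$ |
| of bounded variation | $\rho>5/8$ | $\rho<5/8$, if $\dim\mathcal H\ge3$ |
| any allowed in [14] | $\rho>1$, by [14] | $\rho\le1$ |

The first two rows are our main results, and the counterexample in the third is elementary. When the step size is constant, the second row covers all the metrics of [14] in finite dimension. In any dimension it covers those which also satisfy the reverse inequality of [14, Theorem 3.1(iii)(d)]. The data in the last column are chosen with knowledge of the signs.

Several ingredients are borrowed. Reading Tseng's step as an inexact proximal step goes back to [12]. Comparing an orbit with its own shifts is a device of nonlinear ergodic theory [1, 5]. Prescribing an orbit and then extending the operator is the method of [8]. Rotations through angles of order $N^{-1/2}$ are known to be extremal for the exact proximal point algorithm [9].

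Section 2 fixes the notation and collects the probabilistic estimates. Convergence is proved in Section 3, and the counterexamples are constructed in Section 4.

## 2 Notation and background

We write $\langle\cdot\mid\cdot\rangle$ for the scalar product, $\rightharpoonup$ for weak convergence, $J_A=(\mathrm{Id}+A)^{-1}$, and $\operatorname{zer}A=A^{-1}0$. For $\alpha>0$, $\mathcal P_\alpha(\mathcal H)$ is the set of bounded self-adjoint operators $W\succcurlyeq\alpha\,\mathrm{Id}$, and $\|x\|_W^2=\langle Wx\mid x\rangle$. We use standard facts from [2]: Minty's theorem, the existence of maximally monotone extensions, the maximality of $A+B$, the sequential weak–strong closedness of its graph, and Opial's lemma.

**Definition 2.1.** The data of (1.1) other than $(c_n)$ are *admissible* if the following hold.

1. $A$ is maximally monotone, $B\colon\mathcal H\to\mathcal H$ is monotone and $\beta$-Lipschitzian with $\beta>0$, $\operatorname{zer}(A+B)\ne\varnothing$, and $x_0\in\mathcal H$.
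2. For some $\alpha>0$ and some summable nonnegative sequence $(\eta_n)$,
$$\mu=\sup_n\|U_n\|<+\infty\quad\text{and}\quad(\forall n\in\mathbb N)\quad(1+\eta_n)U_{n+1}\succcurlyeq U_n\in\mathcal P_\alpha(\mathcal H).\tag{2.1}$$
3. $(\gamma_n)$ lies in $[\varepsilon,(1-\varepsilon)/(\beta\mu)]$ for some $\varepsilon\in\left]0,1/(\beta\mu+1)\right[$.
4. $\sum_n\|a_n\|^2<+\infty$ and $\sum_n\|b_n\|<+\infty$.

These are the hypotheses of [14, Theorem 3.1], except that $(a_n)$ is absolutely summable there.

The scale $N$ ranges over $\mathcal N=\{2^{12s}\mid s=1,2,\dots\}$, and we set
$$L=N^{1/2},\qquad\lambda=(\log N)^2.$$
Intervals of indices consist of integers. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend neither on $N$ nor on running indices.

A *filter of length* $\ell$ is one of the following functions on $\mathbb Z$: the averaging filter $\psi=L^{-1}1_{[0,L[}$, with $\ell=L$, or a Haar filter $\psi=\ell^{-1}(1_{[0,\ell/2[}-1_{[\ell/2,\ell[})$, with $\ell\in\{2,4,8,\dots,L\}$. There are $O(\log N)$ filters, each has $\|\psi\|_1=1$, and their sum is $1_{\{0\}}$.

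Let $(\xi_j)$ be finitely many independent centered random variables in $[-1,1]$. Hoeffding's inequality and the Hanson–Wright inequality [10, Theorem 1.1] provide an absolute constant $\kappa>0$ such that, for all $t\ge1$, all real vectors $f$, and all real matrices $Q$,
$$
\begin{aligned}
&\mathsf P\Big(\Big|\sum_jf_j\xi_j\Big|>t\|f\|_2\Big)\le2e^{-\kappa t},\\
&\mathsf P\Big(\Big|\sum_{j,l}Q_{jl}(\xi_j\xi_l-\mathsf E\xi_j\xi_l)\Big|>t\|Q\|_{\rm HS}\Big)\le2e^{-\kappa t}.
\end{aligned}
\tag{2.2}
$$
When $t\asymp\lambda$, any $N^{O(1)}$ such events have total probability $O(1/N)$.

**Lemma 2.2.** *Let $\rho>0$, let $e\in\mathcal H$ be a unit vector, and let $(c_n)$ be independent centered random vectors with $\|c_n\|\le(n+1)^{-\rho}$. Set $\Omega=[2^{-12}N,4N]$ and $\xi_n=N^\rho\langle c_n\mid e\rangle$. Then, almost surely, the following hold for all large $N\in\mathcal N$ and all intervals $I\subset\Omega$.*

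*(i) $\sup_{\vartheta\in\mathbb R}\big|\sum_{n\in I}\xi_n\exp(\mathrm in\vartheta)\big|\le\lambda|I|^{1/2}$.*

*(ii) Let $\psi$ be a filter of length $\ell$ and set $\sigma_n=\sum_{j\in I}\psi(n-j)\xi_j$. Then $\|\sigma\|_\infty\le2\lambda\ell^{-1/2}$. Moreover, if $0\le K\le N$, $n,m\in\Omega$, and $|n-m|\ge\ell$, then*
$$\Big|\sum_{k=0}^{K-1}\sigma_{n-k}\sigma_{m-k}\Big|\le\lambda(K/\ell)^{1/2}.$$

*Proof.* On $\Omega$ we have $|\xi_n|\le2^{12\rho}$. The sum in (i) is $O(N^2)$-Lipschitzian in $\vartheta$. It therefore suffices to apply (2.2) to its real and imaginary parts at $N^3$ equidistant points of $[0,2\pi]$.

The first bound in (ii) follows from (i) with $\vartheta=0$. The sum in (ii) is a quadratic form in $(\xi_j)_{j\in I}$ with matrix $F_n^{\top}F_m$, where $F_n=(\psi(n-k-j))_{0\le k<K,\,j\in I}$. Its diagonal vanishes because $|n-m|\ge\ell$, and
$$\|F_n^\top F_m\|_{\rm HS}\le\|F_n\|_{\rm HS}\|\psi\|_1\le(K/\ell)^{1/2}.$$
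Thus (2.2) applies again. In all, $N^{O(1)}$ events are involved, and the Borel–Cantelli lemma completes the proof. ∎

## 3 Forward–backward–forward splitting with nonsummable errors

The analyses in [6, 14] use monotonicity between an iterate and a solution. We also use it between iterates at different times, which limits the correlation of the orbit with the errors.

**Theorem 3.1.** *Let $\rho>7/12$, and let $(c_n)$ be independent centered random vectors in a finite-dimensional subspace of $\mathcal H$ such that $\|c_n\|\le(n+1)^{-\rho}$. There is an event of probability one on which the following is true. Take any admissible data such that one of these conditions is satisfied:*

*(a) $\gamma_nU_n$ does not depend on $n$.*

*(b) $\rho>5/8$ and $\sum_n\|\gamma_{n+1}U_{n+1}-\gamma_nU_n\|<+\infty$.*

*Then the sequences generated by (1.1) have the following properties.*

*(i) $\sum_n\|x_n-p_n\|^2<+\infty$ and $\sum_n\|y_n-q_n\|^2<+\infty$.*

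*(ii) $x_n\rightharpoonup\overline x$ and $p_n\rightharpoonup\overline x$ for some $\overline x\in\operatorname{zer}(A+B)$.*

*Proof.* We work on the event on which Lemma 2.2 holds for every vector $e$ of an orthonormal basis of the error subspace. The rest of the proof is deterministic, and constants may depend on the data and on the realization.

Set $\rho_*=7/12$ in case (a), $\rho_*=5/8$ in case (b), and $M=N^{2-2\rho_*}$. Thus $M=N^{5/6}$ or $M=N^{3/4}$, and
$$L\le M\le N,\qquad N^{1-\rho}\le M^{1/2},\qquad M(M/L)^{1/2}\le N.\tag{3.1}$$
Fix a zero of $A+B$. After a translation, it is the origin.

**Step 1: an energy inequality.** Set $V_n=\gamma_nU_n$, $W_n=V_n^{-1}$, and $\omega_n=\|W_{n+1}-W_n\|$. The norms $\|\cdot\|_{V_n}$ and $\|\cdot\|_{W_n}$ are uniformly equivalent to $\|\cdot\|$, and $\sum_n\omega_n<+\infty$. Define
$$
\begin{aligned}
&\tilde p_n=J_{V_nA}y_n,\qquad r_n=x_n-\tilde p_n,\qquad d_n=x_{n+1}-x_n,\\
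&u_n=W_n(y_n-\tilde p_n)+B\tilde p_n,\qquad f_n=W_nb_n-Bp_n+B\tilde p_n.
\end{aligned}
$$
Then $u_n\in(A+B)\tilde p_n$, so that $g_n=\langle u_n\mid\tilde p_n\rangle\ge0$. Moreover, $\sum_n\|f_n\|<+\infty$, and (1.1) gives
$$W_nd_n=-u_n-c_n+f_n,\qquad u_n=W_nr_n+B\tilde p_n-Bx_n-a_n.\tag{3.2}$$
Expanding the square yields
$$\|x_n-V_nu_n\|_{W_n}^2=\|x_n\|_{W_n}^2-2g_n-\|r_n\|_{W_n}^2+\|u_n-W_nr_n\|_{V_n}^2.$$
Since $\beta\|V_n\|\le1-\varepsilon$, we have $\|B\tilde p_n-Bx_n\|_{V_n}\le(1-\varepsilon)\|r_n\|_{W_n}$. Hence the last term is at most $(1-\varepsilon)\|r_n\|_{W_n}^2+\varepsilon^{-1}\|a_n\|_{V_n}^2$.

Now $x_{n+1}=x_n-V_nu_n+V_n(f_n-c_n)$ and $\sum_n\|c_n\|^2<+\infty$. Young's inequality therefore provides a summable nonnegative sequence $(\varepsilon_n)$ such that
$$
\begin{aligned}
\|x_{n+1}\|_{W_{n+1}}^2+2g_n+\tfrac\varepsilon2\|r_n\|_{W_n}^2
\le{}&\|x_n\|_{W_n}^2-2\langle c_n\mid x_n\rangle\\
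&+\varepsilon_n\big(1+\|x_n\|^2+\|x_{n+1}\|^2\big).
\end{aligned}
\tag{3.3}
$$
For $m\in\mathbb N$, set
$$E(m)=1+\max_{n\le m+1}\|x_n\|^2+\sum_{n\le m}\big(g_n+\|r_n\|^2\big).$$
By (3.2), $\sum_{n\le m}(\|u_n\|^2+\|d_n\|^2)\lesssim E(m)$. Sum (3.3) from an index $n_0$ for which $\sum_{n\ge n_0}\varepsilon_n$ is small enough to absorb the last term. This gives
$$E(N)\lesssim1+\max_{m\le N}\Big|\sum_{n\le m}\langle c_n\mid x_n\rangle\Big|,\qquad\text{and in particular}\quad E(N)\lesssim N^2.\tag{3.4}$$
In Steps 2 and 3, $N\in\mathcal N$ is large and $E=E(4N)$.

**Step 2: a two-time estimate.** Set $\Gamma_{nm}=\langle u_n\mid\tilde p_m\rangle+\langle u_m\mid\tilde p_n\rangle$. We claim that, for every integer $H\in[L,3M]$,
$$\sum_{n,m\in\Omega,\ |n-m|\le H}|\Gamma_{nm}|\lesssim\lambda(MH)^{1/2}E.\tag{3.5}$$
Monotonicity of $A+B$ gives $\Gamma_{nm}\le g_n+g_m$, hence $|\Gamma_{nm}|\le2(g_n+g_m)-\Gamma_{nm}$. The terms $g_n+g_m$ contribute $O(HE)$, which is acceptable since $H\le3M$. It remains to bound the signed sum of $-\langle u_n\mid\tilde p_m\rangle$ over the same pairs.

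Replacing $\tilde p_m$ by $x_m$ changes this sum by at most $\sum\|u_n\|\|r_m\|\lesssim HE$. Next substitute $-u_n=W_nd_n+c_n-f_n$. The terms $f_n$ contribute $O(HE)$. Summing first over $n$ and using Lemma 2.2(i), we see that the terms $c_n$ contribute $O(\lambda N^{1-\rho}H^{1/2}E)$, which is acceptable by (3.1).

For the remaining terms, write $[m^-,m^+]=\Omega\cap[m-H,m+H]$. Summation by parts gives
$$\Big\|\sum_{n=m^-}^{m^+}W_nd_n-W_m(x_{m^++1}-x_{m^-})\Big\|\le2E^{1/2}\sum_{n=m^-}^{m^+}\omega_n.$$
After pairing with $x_m$ and summing over $m$, this error contributes $O(HE)$. So do the $O(H)$ indices $m$ within distance $H$ of the ends of $\Omega$. We are left with
$$\sum_m\langle W_md_{m+H}\mid x_m\rangle+\sum_m\langle W_m(x_{m+H}-x_{m-H})\mid x_m\rangle.$$
By Cauchy–Schwarz, the first sum is $O(N^{1/2}E)=O(HE)$. After a shift of index, the second equals
$$\sum_m\langle(W_m-W_{m+H})x_{m+H}\mid x_m\rangle+O(HE)=O(HE).$$
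This proves (3.5).

**Step 3: correlation with the errors.** We claim that, for every interval $I\subset[2^{-12}N,N]$,
$$\Big|\sum_{n\in I}\langle c_n\mid x_n\rangle\Big|\lesssim\lambda^2N^{\rho_*-\rho}E^{1/2}.\tag{3.6}$$
Split $I$ into at most $N/M$ consecutive intervals $I_j$, all of length $M$ except possibly the last. Let $\Omega_j\subset\Omega$ be the interval of length $3M$ starting at $\min I_j$. Each index lies in at most three of the $\Omega_j$. For a sequence $v$ in $\mathcal H$, put $\|v\|_{(j)}^2=\sum_{n\in\Omega_j}\|v_n\|^2$.

Fix a basis vector $e$ and a filter $\psi$ of length $\ell$, and set $K=\lfloor M\ell^2/N\rfloor$. Then $K\le M$ and $K/\ell\le M/L$. Let $\sigma$ be the sequence that Lemma 2.2(ii) associates with $I_j$. Suppressing $j$ from the notation, define
$$(Tv)_k=\sum_n\sigma_{n-k}v_n\quad(0\le k\le K),\qquad\|Tv\|_2^2=\sum_{k=0}^K\|(Tv)_k\|^2.$$
Only indices $n\in\Omega_j$ occur here. Since the filters sum to $1_{\{0\}}$, the sum in (3.6) equals $N^{-\rho}\sum_{e,\psi,j}\langle e\mid(Tx)_0\rangle$. It therefore suffices to prove that
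$$\sum_j\|(Tx)_0\|\lesssim\lambda^{3/2}N^{\rho_*}E^{1/2}.\tag{3.7}$$

Set $v^\psi_n=\sum_i\psi(i)v_{n+i}$, so that $(Tv)_k=\sum_{n\in I_j}\xi_nv^\psi_{n+k}$. Parseval's identity and Lemma 2.2(i) give
$$\|Tv\|_2\le\lambda M^{1/2}\Big(\sum_{0\le n-\min I_j<2M}\|v^\psi_n\|^2\Big)^{1/2}\le\lambda M^{1/2}\|v\|_{(j)}.\tag{3.8}$$
It follows that
$$\|Tx\|_2\lesssim\lambda ME^{1/2},\qquad\sum_j\|Tx\|_2^2\lesssim\lambda^2M\ell^2E,\qquad\|Tc\|_2\lesssim\lambda^2MN^{-\rho}\ell^{-1/2}.\tag{3.9}$$
For the second bound, use $\ell^2=N$ if $\psi$ is the averaging filter, and $\|x^\psi_n\|\le\sum_{i=0}^{\ell-1}\|d_{n+i}\|$ if it is a Haar filter. For the third, Lemma 2.2(i) gives $\|c^\psi_n\|\lesssim\lambda N^{-\rho}\ell^{-1/2}$.

Choose $k^*\in[0,K]$ such that $\|(Tx)_{k^*}\|^2\le\|Tx\|_2^2/(K+1)$. We transfer this bound from lag $k^*$ to lag $0$. Let $W=W_{\min I_j}$ and $t_n=(W-W_n)d_n$. Since $(Tx)_{k+1}-(Tx)_k=(Td)_k$, convexity and (3.2) yield
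$$
\begin{aligned}
\|(Tx)_k\|_W^2-\|(Tx)_{k+1}\|_W^2\le{}&-2\langle W(Td)_k\mid(Tx)_k\rangle\\
={}&2\langle(Tu)_k\mid(T\tilde p)_k+(Tr)_k\rangle+2\langle(T(c-f-t))_k\mid(Tx)_k\rangle.
\end{aligned}
$$
Summing over $0\le k<k^*$, we obtain $\|(Tx)_0\|^2\lesssim\Theta_1+\dots+\Theta_6$, where
$$
\begin{aligned}
&\Theta_1=\frac{\|Tx\|_2^2}{K+1},&&\Theta_2=\Big|\sum_{k<k^*}\langle(Tu)_k\mid(T\tilde p)_k\rangle\Big|,&&\Theta_3=\|Tu\|_2\|Tr\|_2,\\
&\Theta_4=\|Tc\|_2\|Tx\|_2,&&\Theta_5=K^{1/2}\max_k\|(Tf)_k\|\,\|Tx\|_2,&&\Theta_6=\|Tt\|_2\|Tx\|_2.
\end{aligned}
$$

The main term is $\Theta_2$. With $\Lambda_{nm}=\sum_{k<k^*}\sigma_{n-k}\sigma_{m-k}$, symmetry gives
$$\Theta_2=\frac12\Big|\sum_{n,m\in\Omega_j}\Lambda_{nm}\Gamma_{nm}\Big|.$$
By Lemma 2.2(ii), $|\Lambda_{nm}|\le4\lambda^2M/L$ for all pairs, and $|\Lambda_{nm}|\le\lambda(M/L)^{1/2}$ when $|n-m|\ge L$. Applying (3.5) with $H=L$ and with $H=3M$, and then (3.1), we get
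$$\sum_j\Theta_2\lesssim\lambda^3\Big(\frac ML(ML)^{1/2}+\Big(\frac ML\Big)^{1/2}M\Big)E\lesssim\lambda^3NE.$$
Next, (3.1), (3.8), (3.9), and Cauchy–Schwarz give
$$
\begin{aligned}
\sum_j(\Theta_1+\Theta_3)&\lesssim\lambda^2NE+\lambda^2ME,\\
\sum_j\Theta_4&\lesssim\lambda^3MN^{1/2-\rho}\ell^{1/2}E^{1/2}\le\lambda^3M(M/L)^{1/2}E\le\lambda^3NE,\\
\sum_j\Theta_5&\lesssim\lambda^2(K/\ell)^{1/2}ME^{1/2}\sum_n\|f_n\|\lesssim\lambda^2NE,
\end{aligned}
$$
where the last line uses $\|\sigma\|_\infty\le2\lambda\ell^{-1/2}$. Consequently,
$$\sum_j(\Theta_1+\dots+\Theta_5)^{1/2}\lesssim(N/M)^{1/2}(\lambda^3NE)^{1/2}=\lambda^{3/2}N^{\rho_*}E^{1/2}.$$

In case (a), $\Theta_6=0$. In case (b), $\Theta_6\lesssim\lambda^2M^{3/2}E^{1/2}\|d\|_{(j)}\sum_{n\in\Omega_j}\omega_n$. Two applications of Cauchy–Schwarz then yield
$$\sum_j\Theta_6^{1/2}\lesssim\lambda M^{3/4}(N/M)^{1/4}E^{1/2}=\lambda N^{5/8}E^{1/2}.$$
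This proves (3.7), and hence (3.6).

**Step 4: conclusion.** The numbers $\lambda^2N^{\rho_*-\rho}$ are summable over $\mathcal N$. Hence (3.4) and (3.6) provide $C\ge1$ such that $E(N)\le CE(2^{12}N)^{1/2}$ for all $N\in\mathcal N$. Iterating gives $E(N)\le C^2E(2^{12s}N)^{2^{-s}}$. Letting $s\to\infty$ and using the polynomial bound in (3.4), we obtain $E(N)\le C^2$.

(i): This follows from $x_n-p_n=r_n-b_n$ and $y_n-q_n=-d_n$.

(ii): By (3.6), the series $\sum_n\langle c_n\mid x_n\rangle$ converges. By (3.3), the bounded sequence $\|x_n\|_{W_n}^2+2\sum_{k<n}\langle c_k\mid x_k\rangle$ is nonincreasing up to summable terms, so it converges too. The operators $W_n$ converge in norm to some $W_\infty\in\mathcal P_\beta(\mathcal H)$. Since the zero fixed at the outset was arbitrary, $\|x_n-z\|_{W_\infty}$ converges for every $z\in\operatorname{zer}(A+B)$.

Finally, $r_n\to0$ and $u_n\to0$, so every weak sequential cluster point of $(x_n)$ is a zero of $A+B$. Opial's lemma in $(\mathcal H,\|\cdot\|_{W_\infty})$ and (i) complete the proof. ∎

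**Remark 3.2.** Suppose that $(\gamma_n)$ is constant or monotone. The bounded variation required in (b) then follows from (2.1) in two cases.

1. $\mathcal H$ is finite-dimensional. Indeed, the positive operators $(1+\eta_n)U_{n+1}-U_n$ have summable traces, hence summable norms.
2. As in [14, Theorem 3.1(iii)(d)], $(1+\nu_n)U_n\succcurlyeq U_{n+1}$ for a summable nonnegative sequence $(\nu_n)$. In this case $\|U_{n+1}-U_n\|\le\mu(\eta_n+\nu_n)$.

Without a restriction on the step sizes, the hypothesis on $(c_n)$ in [14] cannot be weakened for errors in a finite-dimensional subspace.

**Example 3.3.** Let $(c_n)$ lie in a finite-dimensional subspace and satisfy $\sum_n\|c_n\|=+\infty$. Take $A=B=0$, $U_n=\mathrm{Id}$, and $a_n=b_n=0$. Then $(x_n)$ is unbounded for some step sizes in $[1/2,1]$.

*Proof.* Choose $e$ with $\sum_n|\langle c_n\mid e\rangle|=+\infty$. Here $x_{n+1}=x_n-\gamma_nc_n$. The two choices $\gamma_n=\frac34\pm\frac14\operatorname{sign}\langle c_n\mid e\rangle$ produce orbits whose difference is unbounded. ∎

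## 4 Monotone inclusions with unbounded iterates

We now show that neither exponent in Theorem 3.1 can be lowered. In this section, $(\xi_n)$ are independent uniform signs, $h\in\mathcal H$ is a unit vector, and
$$\theta_n=(n+1)^{-\rho},\qquad c_n=\theta_n\xi_nh,\qquad a_n=b_n=0,\qquad\gamma_n=1.\tag{4.1}$$
All the data below are admissible with $\beta=1/4$, $\varepsilon=1/2$, and $\eta_n=0$.

In the first construction, the state at time $n$ stores a smoothed copy of the past and future signs within distance $N^{5/6}$ of $n$. Each error then adds energy on average. This gain outweighs the random fluctuations in every monotonicity inequality.

Let $\mathcal G$ be the complex space $L^2([-1,1],(1-|t|)\,dt)$, regarded as a real Hilbert space. The constant function $\mathbf 1$ is a unit vector in $\mathcal G$.

**Lemma 4.1.** *Let $\rho\in\left]1/2,7/12\right[$. There is a constant $C_0$ such that, for every $R\ge1$, the following holds with probability at least $1-C_0/R^2$. There exist a maximally monotone operator $A$ on $\mathcal G$ with $0\in A0$ and a point $x_0$ with $\|x_0\|\le2$ for which the iterates $x_{n+1}=J_Ax_n+\theta_n\xi_n\mathbf 1$ satisfy $\sup_n\|x_n\|\ge R/4$.*

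*Proof.* Fix $R$, let $N\in\mathcal N$ be large, and set $K=N^{5/6}$ and $\delta=7/12-\rho>0$. Hidden constants may depend on $R$ and $\rho$. We shall use the relations
$$L^{1/2}K^{-3/2}=N^{-1},\qquad L^2K^{-5/2}\le N^{-1},\qquad K^{-1/2}N^{-\rho}=N^{\delta-1}.\tag{4.2}$$

**Step 1: the orbit.** Let $S$ be multiplication by $\exp(\mathrm it/L)$. For $k\ge1$ and $\tau=\min\{1,k/L\}$, we have
$$
\begin{gathered}
\varphi(k):=\langle S^k\mathbf 1\mid\mathbf 1\rangle=\Big(\frac{\sin(k/(2L))}{k/(2L)}\Big)^2,\\
1-\varphi(k)\asymp\tau^2,\qquad k^2\varphi(k)\le4L^2\tau^2,\qquad\|S^k-\mathrm{Id}\|\le2\tau.
\end{gathered}
\tag{4.3}
$$
By Parseval's identity, every finitely supported $F\colon\mathbb Z\to\mathbb R$ satisfies
$$\Big\|\sum_jF(j)S^{-j}\mathbf 1\Big\|^2\le2\pi L\|F\|_2^2.\tag{4.4}$$

For $-K\le j<0$, set $\xi_j=\xi_{2N-j}$ and $\theta_j=N^{-\rho}$. For $j<-K$, set $\theta_j=0$. Only the signs with $-K\le j<2N$ will occur, and they are independent. Moreover, $\sum_j\theta_j^2\le C_1$, where $C_1$ depends only on $\rho$.

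Write $[F]_n=\sum_jF(j)\xi_jS^{n-j}\mathbf 1$, and set $r=(1+2/N)^{-1}$ and $\chi(t)=\max\{1-t^2,0\}^2$. For $-1\le n\le N$, define
$$
\begin{gathered}
X_n(j)=K^{-1/2}\Big(1+\frac{Rn}N\Big)\chi\Big(\frac{n-j}K\Big),\qquad Z_n(j)=r^{n-j}\theta_j1_{j<n},\\
P_n=X_n+Z_n,\qquad p_n=[P_n]_n.
\end{gathered}
$$
For $0\le n\le N$, define
$$x_n=p_{n-1}+\theta_{n-1}\xi_{n-1}\mathbf 1,\qquad D_n=X_{n-1}-r^{-1}X_n,\qquad v_n=[D_n]_n.$$
Since $Z_{n-1}+\theta_{n-1}1_{\{n-1\}}=r^{-1}Z_n$, we have $x_n=S^{-1}(r^{-1}p_n+v_n)$. We shall show that, with probability $1-o(1)$, the set
$$\{(0,0)\}\cup\{(p_n,x_n-p_n)\mid0\le n\le N\}\tag{4.5}$$
is monotone.

Note that $\langle S^{-1}p\mid p\rangle\ge(1-\frac1{2N})\|p\|^2$ and $\|S^{-1}-\mathrm{Id}\|\le1/L$. Hence, whenever $x=S^{-1}(r^{-1}p+v)$,
$$\langle x-p\mid p\rangle\ge\frac{\|p\|^2}N+\langle v\mid p\rangle-\frac{\|v\|\|p\|}L\ge\frac{\|p\|^2}{2N}+\langle v\mid p\rangle-\frac{\|v\|^2}2.\tag{4.6}$$

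**Step 2: expectations.** Fix $0\le m<n\le N$ and put $k=n-m$, $p=p_n-p_m$, and $v=v_n-v_m$. The functions $X_n$ and $D_n$ are supported in $[n-K,n+K]$. Since $\chi'$ is Lipschitzian and $1-r^k\le2k/N$,
$$
\begin{gathered}
\|X_n\|_2+\|Z_n\|_2\lesssim1,\qquad\|X_n-X_m\|_\infty\lesssim kK^{-3/2},\qquad\|P_n-P_m\|_1\lesssim k,\\
\|D_n\|_\infty\lesssim K^{-3/2},\qquad\|D_n-D_m\|_\infty\lesssim kK^{-5/2}.
\end{gathered}
\tag{4.7}
$$

We first bound $G_n=\langle D_n\mid P_n\rangle_{\ell^2}$ from below, for any $n\in[0,N]$. The norm $\|X_n\|_2$ depends on $n$ only through the factor $1+Rn/N$. Therefore
$$\langle D_n\mid X_n\rangle=\tfrac12\big(\|X_{n-1}\|_2^2-\|X_n\|_2^2-\|X_n-X_{n-1}\|_2^2\big)-\tfrac2N\|X_n\|_2^2=O(1/N).$$
Up to a function of $\ell^2$ norm $O(1/N)$, $D_n(j)$ equals
$$K^{-1/2}\Big(1+\frac{Rn}N\Big)\Big(\chi\Big(\frac{n-1-j}K\Big)-\chi\Big(\frac{n-j}K\Big)\Big).$$
For $j<n$, these numbers are nonnegative, they vanish unless $j\ge n-K$, and their sum is at least $K^{-1/2}$. For $n-K\le j<n$ we also have $Z_n(j)\ge e^{-2}N^{-\rho}$. It follows from (4.2) that
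$$G_n\ge e^{-2}N^{\delta-1}-O(1/N)\gtrsim N^{\delta-1}.\tag{4.8}$$
By independence of the signs,
$$\mathsf E\langle v\mid p\rangle=(1-\varphi(k))(G_n+G_m)+\varphi(k)\langle D_n-D_m\mid P_n-P_m\rangle.$$
By (4.2), (4.3), and (4.7), the last term is $O(\varphi(k)k^2K^{-5/2})=O(\tau^2/N)$.

When $m$ and $n$ are close, the errors committed between them must be treated separately. Put $w=[Z_n1_{[m,n[}]_n$ if $k\le L$, put $w=0$ otherwise, and let $p'=p-w$. For $k\le L$,
$$|\mathsf E\langle v\mid w\rangle|=\Big|\sum_{j=m}^{n-1}Z_n(j)\big(D_n(j)-\varphi(k)D_m(j)\big)\Big|\lesssim k^2K^{-5/2}+\tau^2K^{-3/2}k^{1/2}\lesssim\frac{\tau^2}N.$$
Thus, in all cases,
$$\mathsf E\langle v\mid p'\rangle\gtrsim\tau^2N^{\delta-1}.\tag{4.9}$$

**Step 3: fluctuations.** For $Y=\sum_j\xi_jY_j$ with deterministic $Y_j\in\mathcal G$, set
$$|Y|_2=\Big(\sum_j\|Y_j\|^2\Big)^{1/2},\qquad|Y|_{\rm op}=\sup_{\|f\|_2\le1}\Big\|\sum_jf_jY_j\Big\|\le|Y|_2.$$
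For two such sums, the matrix $(\langle Y_j\mid Y'_l\rangle)$ has Hilbert–Schmidt norm at most $|Y|_{\rm op}|Y'|_2$. By (2.2), each of the inequalities
$$
\begin{gathered}
|\langle Y\mid Y'\rangle-\mathsf E\langle Y\mid Y'\rangle|\le\lambda|Y|_{\rm op}|Y'|_2,\\
\|Y\|\le\lambda|Y|_2,\qquad|\langle Y\mid y\rangle|\le\lambda|Y|_{\rm op}\|y\|
\end{gathered}
\tag{4.10}
$$
fails with probability at most $2e^{-\kappa\lambda}$. In the last one, $y$ is any random vector independent of the signs occurring in $Y$. We use $O(N^2)$ instances of (4.10), so all of them hold with probability $1-o(1)$.

The coefficient of $\xi_j$ in $v$ is
$$\big(D_n(j)(S^k-\mathrm{Id})+(D_n(j)-D_m(j))\mathrm{Id}\big)S^{m-j}\mathbf 1.$$
By (4.7), $\|D_n-D_m\|_\infty\lesssim\tau K^{-3/2}$. So each coefficient has norm $O(\tau K^{-3/2})$, and only $O(K)$ of them are nonzero. Together with (4.2)–(4.4), this gives
$$|v|_2\lesssim\tau/K,\qquad|v|_{\rm op}\lesssim\tau L^{1/2}K^{-3/2}=\tau/N.$$
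We also have $|p'|_2\lesssim\tau$. This is immediate from (4.7) if $k>L$. If $k\le L$, apply the same decomposition of the coefficients to $p'=[X_n+r^kZ_m]_n-[X_m+Z_m]_m$. Hence (4.10) yields
$$|\langle v\mid p'\rangle-\mathsf E\langle v\mid p'\rangle|\lesssim\frac{\lambda\tau^2}N,\qquad\|v\|^2\lesssim\frac{\lambda^2\tau^2}N,\qquad\|p'\|\lesssim\lambda\tau.\tag{4.11}$$

Suppose that $k\le L$. Write $v=v'+v''$, where $v'$ collects the terms with $m\le j<n$. Then $|v'|_2\lesssim\tau L^{1/2}K^{-3/2}=\tau/N$, and $w$ is independent of the signs occurring in $v''$. By (4.10),
$$|\langle v\mid w\rangle|\lesssim\frac{\lambda\tau}N\|w\|\le\frac{\lambda\tau}N\big(\|p\|+\|p'\|\big).$$
Young's inequality and (4.11) give $|\langle v\mid w\rangle|\le\|p\|^2/(2N)+O(\lambda^2\tau^2/N)$. This bound is trivial when $k>L$.

Inserting these estimates and (4.9) into (4.6), we find constants $c,C>0$ such that
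$$\langle(x_n-p_n)-(x_m-p_m)\mid p_n-p_m\rangle\ge\frac{\tau^2}N\big(cN^\delta-C\lambda^2\big)>0.$$
For the pairs involving the origin, we have $\mathsf E\langle v_n\mid p_n\rangle=G_n$, $|v_n|_{\rm op}\lesssim1/N$, $|v_n|_2\lesssim1/K$, and $|p_n|_2\lesssim1$. Thus (4.6), (4.8), and (4.10) give $\langle x_n-p_n\mid p_n\rangle>0$.

The set (4.5) is therefore monotone. Any maximally monotone extension $A$ satisfies $0\in A0$ and $J_Ax_n=p_n$ for $0\le n\le N$. Hence $x_0,\dots,x_N$ are the iterates in the statement.

**Step 4: growth.** Since $\int\chi^2=256/315$, (4.4) and (4.10) give, with probability $1-o(1)$,
$$\|[X_n]_n\|^2=\tfrac{256}{315}(1+Rn/N)^2+o(1)\qquad\text{for }n\in\{-1,N\}.$$
Moreover, $\mathsf E\|x_0-[X_{-1}]_{-1}\|^2\le KN^{-2\rho}\to0$ and $\mathsf E\|[Z_N]_N\|^2\le C_1$. By Markov's inequality, with probability at least $1-16C_1/R^2-o(1)$, we have $\|x_0\|\le2$ and
$$\|x_N\|\ge\|p_N\|\ge R/2-R/4.$$
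It remains to take $C_0=16C_1+1$ and $N$ large. ∎

**Theorem 4.2.** *Let $\mathcal H$ be infinite-dimensional, let $\rho\in\left]0,7/12\right[$, and assume (4.1). Almost surely, there exist a maximally monotone operator $A$ with $0\in A0$ and a point $x_0$ such that (1.1), with $B=0$ and $U_n=\mathrm{Id}$, generates an unbounded sequence $(x_n)$.*

*Proof.* The algorithm reads $x_{n+1}=J_Ax_n-c_n$. If $\rho\le1/2$, take $A=0$: since $\sum_n\theta_n^2=+\infty$, the partial sums of $\sum_n\theta_n\xi_n$ are almost surely unbounded.

Let $\rho>1/2$ and $\alpha_l=\sqrt3\,2^{-l}$. It suffices to treat $\mathcal H=\bigoplus_{l\ge1}\mathcal G$ with the unit vector $h=(-\alpha_l\mathbf 1)_{l\ge1}$. Indeed, this pair embeds isometrically in any other pair $(\mathcal H,h)$ as in the statement, and the operator can be extended by zero on the orthogonal complement.

Apply Lemma 4.1 with $R=4^l$. By the Borel–Cantelli lemma, almost surely it provides a pair $(A_l,x_{0,l})$ for all large $l$. For the other $l$, take $(A_l,x_{0,l})=(0,0)$. The map
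$$(x_l)_{l\ge1}\mapsto\big(\alpha_lJ_{A_l}(x_l/\alpha_l)\big)_{l\ge1}$$
is defined on all of $\mathcal H$, is firmly nonexpansive, and fixes $0$. It is therefore the resolvent of a maximally monotone operator $A$ with $0\in A0$. Starting from $x_0=(\alpha_lx_{0,l})_{l\ge1}\in\mathcal H$, we obtain $\sup_n\|x_n\|\ge\alpha_l4^{l-1}$ for all large $l$. ∎

In the second construction the problem is fixed in advance. Small increases of the metric keep a slow rotation in phase with the errors, and the operator converts the energy gained into a drift.

**Theorem 4.3.** *Let $\dim\mathcal H\ge3$, let $\rho\in\left]0,5/8\right[$, and assume (4.1). There is a deterministic monotone $\frac14$-Lipschitzian operator $B$ with $B0=0$ that has the following property. Almost surely, there exists a nondecreasing sequence $(t_n)$ in $[1,2]$ such that (1.1), with $A=0$, $x_0=0$, and $U_n=t_n\mathrm{Id}$, generates an unbounded sequence $(x_n)$.*

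*Proof.* It suffices to treat $\mathcal H=\mathbb C\times\mathbb R$ and $h=(1,0)$.

**Step 1: aligning phases.** For $t=(t_n)_{N\le n<2N}$, set
$$\Sigma_N(t)=\sum_{n=N}^{2N-1}t_n\theta_n\xi_n\exp\big(\mathrm i(t_N+\dots+t_n)/L\big).$$
Fix a real interval $[s,s+\eta]\subset[1,2]$ with $\eta>0$. We claim that the maximum of $|\Sigma_N(t)|$ over nondecreasing $t$ with values in this interval tends to infinity in probability.

Let $Q$ be the largest power of $2$ not exceeding $\lambda^3$. Split $[N,2N[$ into $J=N^{1/4}/Q$ blocks of length $QN^{3/4}$. Call the first $N^{3/4}$ indices of a block its head and the others its tail. Put $s_j=s+j\eta/J$. On the $j$th tail let $t_n=s_j$, and on the $j$th head let $t_n$ be a constant in $[s_{j-1},s_j]$. Every such sequence is nondecreasing.

The contribution of the $j$th tail to $\Sigma_N(t)$ has modulus $s_jY_j$, where
$$Y_j=\Big|\sum_{n\in j\text{th tail}}\theta_n\xi_n\exp(\mathrm is_jn/L)\Big|.$$
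As the $j$th head constant varies, the phase of this contribution sweeps an interval of length $N^{3/4}\eta/(JL)=\eta Q$. This exceeds $2\pi$ for large $N$. Choosing the head constants successively, we can therefore make all tail contributions real and nonnegative.

The $Y_j$ are independent and $\mathsf EY_j^2\asymp QN^{3/4-2\rho}$. By the inequalities of Khintchine and Chebyshev, $\sum_jY_j\gtrsim JQ^{1/2}N^{3/8-\rho}$ with probability $1-O(1/J)$. By Lemma 2.2(i), with probability $1-o(1)$ each head contributes at most $2\lambda N^{3/8-\rho}$ in modulus, whatever its constant. Since $\lambda=o(Q^{1/2})$, with probability $1-o(1)$ we obtain
$$|\Sigma_N(t)|\gtrsim Q^{-1/2}N^{5/8-\rho}\to+\infty.$$

**Step 2: the operator.** Set $\nu_k=2^{k+2}$, $\delta_0=1$, and $N_0=2^{12}$. For $k\ge1$ we choose $N_k$ and then $\delta_k$, recursively. Put $\Delta_k=\nu_k+1/\delta_{k-1}$.

By Step 1, there is $N_k\in\mathcal N$ with $N_k\ge\max\{N_{k-1}^2,\nu_k^2\}$ such that, with probability at least $1-2^{-k}$,
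$$|\Sigma_{N_k}(t)|\ge k\Delta_k\quad\text{for some nondecreasing }t\text{ with values in }[2-2^{1-k},2-2^{-k}].\tag{4.12}$$

For $\delta\ge0$, let $C_\delta=\{(u,v)\in\mathbb C\times\mathbb R\mid v\le-\delta|u|\}$, and let $\partial\iota_{C_\delta}$ be the normal cone operator of this convex cone. Define
$$G_k(u,v)=\big((\nu_k-\mathrm iN_k^{1/2})u,\ \nu_kv\big),\qquad B_{k,\delta}=(G_k+\partial\iota_{C_\delta})^{-1}.$$
The operator $G_k+\partial\iota_{C_\delta}$ is maximally monotone and $\nu_k$-strongly monotone. Hence $B_{k,\delta}\colon\mathcal H\to C_\delta$ is monotone and $\nu_k^{-1}$-Lipschitzian. It is positively homogeneous, and
$$B_{k,0}(z,w)=\Big(\frac z{\nu_k-\mathrm iN_k^{1/2}},\ \frac{\min\{w,0\}}{\nu_k}\Big),\qquad\Big|\frac1{\nu_k-\mathrm iN_k^{1/2}}-\frac{\mathrm i}{N_k^{1/2}}\Big|\le\frac{\nu_k}{N_k}.$$

As $\delta\downarrow0$, the cones $C_\delta$ increase to a dense subset of the half-space $\{v\le0\}$. Every cluster point of $B_{k,\delta}x$ therefore solves the variational inequality that defines $B_{k,0}x$. Thus $B_{k,\delta}\to B_{k,0}$ pointwise, and uniformly on the unit ball by equicontinuity. We can consequently choose $\delta_k\in\left]0,\delta_{k-1}\right]$ so that $B_k=B_{k,\delta_k}$ satisfies
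$$\big\|B_k(z,w)-(\mathrm iN_k^{-1/2}z,0)\big\|\le\frac{2\nu_k}{N_k}\|(z,w)\|\qquad\text{whenever }w\ge0.\tag{4.13}$$

Set $B=\sum_{k\ge1}B_k$. This operator is deterministic, monotone, and $\frac14$-Lipschitzian, and $B0=0$. Almost surely, (4.12) holds for all large $k$. The corresponding finite sequences can then be completed to a nondecreasing sequence $(t_n)_{n\in\mathbb N}$ in $[1,2]$.

**Step 3: divergence.** The algorithm reads
$$p_n=x_n-t_nBx_n,\qquad x_{n+1}=x_n-t_n(Bp_n+c_n).$$
Write $x_n=(z_n,w_n)$. Each $B_k$ has a nonpositive last coordinate. Hence $(w_n)$ is nondecreasing, and the last coordinates of $x_n$ and $p_n$ are nonnegative.

Suppose that $\sup_n\|x_n\|\le R<+\infty$. Then $\|p_n\|\le2R$. Fix a large $k$, and put $N=N_k$ and $S(z,w)=(\mathrm iz/L,0)$. From here on, sums over $n$ run over $[N,2N[$ and hidden constants are absolute.

The operator $\sum_{l<k}B_l$ takes its values in $C_{\delta_{k-1}}$. Therefore
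$$\sum_n\Big\|\sum_{l<k}B_lp_n\Big\|\le\frac2{\delta_{k-1}}\sum_n(w_{n+1}-w_n)\le\frac{2R}{\delta_{k-1}}.$$
By (4.13), $\|B_kp_n-Sp_n\|\le4\nu_kR/N$ and
$$\sum_{l>k}\|B_lp_n\|\le6R\sum_{l>k}N_l^{-1/2}\lesssim R/N.$$
Altogether, $\sum_n\|Bp_n-Sp_n\|\lesssim\Delta_kR$, and thus $\sum_n\|Bp_n\|\lesssim(\Delta_k+L)R$.

The Lipschitz bound gives $\|x_n-p_n\|\le2\|Bp_n\|+\frac12\|x_n-p_n\|$. Consequently,
$$\sum_n\|Sp_n-Sx_n\|\le\frac4L\sum_n\|Bp_n\|\lesssim\Delta_kR.$$
Since $|1-\mathrm it_n/L-\exp(-\mathrm it_n/L)|\le2/N$, we arrive at
$$z_{n+1}=\exp(-\mathrm it_n/L)z_n-t_n\theta_n\xi_n+e_n,\qquad\text{where}\quad\sum_n|e_n|\lesssim\Delta_kR.$$
Multiply by $\exp(\mathrm i(t_N+\dots+t_n)/L)$ and sum over $n$. The terms in $z_n$ telescope, which leaves $|\Sigma_N(t)|\lesssim\Delta_kR$. For large $k$, this contradicts (4.12). ∎

In particular, the variation permitted by (2.1) strictly reduces the class of errors that the stationary algorithm tolerates.

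**Corollary 4.4.** *Let $\dim\mathcal H\ge3$ and let $\rho\in\left]7/12,5/8\right[$. For almost every choice of signs, the errors $c_n=\pm(n+1)^{-\rho}h$ have both of the following properties.*

*(i) For all admissible data with constant $\gamma_n$ and $U_n$, the sequence $(x_n)$ converges weakly to a zero of $A+B$.*

*(ii) For some admissible data with constant $\gamma_n$ and $\mathrm{Id}\preccurlyeq U_0\preccurlyeq U_1\preccurlyeq\dots\preccurlyeq2\,\mathrm{Id}$, the sequence $(x_n)$ is unbounded.*

*Proof.* Combine Theorem 3.1(a) and Theorem 4.3. ∎

**Remark 4.5.**

1. The metrics in Theorem 4.3 are scalar, so they can also be read as nondecreasing step sizes. By Theorem 3.1(b), operator-valued metrics of bounded variation do not raise the exponent further.
2. Three cases are not settled here. They are the endpoints $\rho=7/12$ and $\rho=5/8$, the optimal exponent for constant $\gamma_nU_n$ in a fixed finite dimension, and the optimal exponent in infinite dimension for a constant step size when the metrics satisfy (2.1) alone.
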